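# Reduced basis Bayesian inversion beyond the primal–dual rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze reduced basis approximations of the posterior in Bayesian inverse problems governed by linear coercive PDEs. The prior is uniform, and the PDE depends holomorphically on arbitrarily many parameters whose influence is $\ell^p$-summable, $0<p<1$. Chen and Ghattas bounded the Kullback–Leibler error of such approximations through the norms of the state and adjoint errors. We show that, for arbitrary reduced spaces, it is controlled by a smaller quantity, the largest eigenvalue of the second moment operators of the projection errors. We then add a randomized polynomial correction to the dual-weighted residual. With $O(n)$ high-fidelity solves, the expected Kullback–Leibler error is $O(n^{-(4/p-1)+\varepsilon})$ for every $\varepsilon>0$, uniformly in the parameter dimension and the mesh. Two lower bounds complete the analysis. In the worst case, the dual-weighted residual alone cannot beat $n^{-(4/p-2)}$, however the snapshot parameters are selected, and no projection-based method can beat $n^{-(4/p-1)}$.

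## 1. Introduction

The coefficients of a partial differential equation (PDE) are seldom known exactly and often have to be inferred from noisy observations. Bayesian inversion expresses the result as a posterior distribution. Exploring this distribution takes many evaluations of the potential, or negative log-likelihood, and each of them takes a PDE solve. When the PDE is replaced by a reduced model, two questions arise: how far does the posterior move, and how many high-fidelity solves are needed to keep it close?

Projection-based reduced models have been used for this purpose in many works, e.g., [3, 4, 8, 11]. Chen and Ghattas [3] combine them with Stein variational gradient descent. Their main estimate compares the high-fidelity posterior $\mu_y^h$ with an approximation $\tilde\mu$ whose potential has error $e$:
$$
D_{\rm KL}(\mu_y^h|\tilde\mu)\le \mathbb E_{\mu_y^h}|e|+\mathbb E_{\mu_y^h}|\exp(e)-1|. \tag{1.1}
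$$
They apply it to the reduced basis posterior $\mu_y^r$, where $e$ is linear in the norm of the state error. They also apply it to the posterior $\mu_y^\Delta$ corrected by the dual-weighted residual, where $e$ is quadratic in the norms of the state and adjoint errors. It is known that the Kullback–Leibler (KL) divergence is in fact of second order in $e$ [2, 18]. General stability results are given in [16], and recent bounds for reduced models of linear Gaussian problems in [10].

For $\ell^p$-summable parametrizations, Chen and Schwab [4] obtain the rate $n^{-2(1/p-1)}$ for goal-oriented reduced basis approximations of the posterior density. The state can be approximated in mean square at the rate $n^{-(1/p-1/2)}$ [5, 7]. Doubling this last rate by duality, and again by the second order estimate, gives at best $n^{-(4/p-2)}$ for the KL divergence. We call this the primal–dual rate. We know of no faster one in the literature.

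In this work we go past the primal–dual rate by one power of $n$, up to an arbitrarily small loss, and prove that no further power can be gained. The table lists the exponents $a$ in $D_{\rm KL}\lesssim n^{-a+\varepsilon}$ for $O(n)$ solves. Its two middle columns show the most that the earlier estimates yield from the mean square rate.

| posterior | estimate (1.1) | second order estimate | this work |
|---|---|---|---|
| $\mu_y^r$ | $1/p-1/2$ | $2/p-1$ | $2/p$ |
| $\mu_y^\Delta$ | $2/p-1$ | $4/p-2$ | $4/p-2$, sharp for snapshot spaces |
| $\mu_y^\star$ (new) | | | $4/p-1$, minimax optimal |

The main step is to show that the error of the dual-weighted residual is small outside about $n^2$ known Legendre modes. These modes can then be estimated with only $n$ solves, by matching derivatives at a few random points.

Several ingredients have precedents. Learned corrections of a surrogate appear in [11], and the doubling of matched derivatives by two-sided projection is classical [1]. Iterated Monte Carlo estimation of expansion coefficients is analyzed in [9]. A gain of half an order from deflation followed by sampling also underlies the trace estimator Hutch++ [12].

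Section 2 recalls the Bayesian setting. Section 3 describes the reduced models and the correction. The error estimates are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes, and three technical proofs are given in Appendix A.

## 2. Bayesian inversion

Let the prior $\mu_0$ be uniform on $\Theta=[-1,1]^d$, and write $L^\kappa=L^\kappa(\mu_0)$. The data $y\in\mathbb R^s$ equal $\mathcal Ou(\theta)$ plus $\mathcal N(0,\Gamma)$ noise, where $u(\theta)$ solves the PDE and $\mathcal O$ is linear. The potential is
$$
\eta_y(u)=\tfrac12(y-\mathcal Ou)^T\Gamma^{-1}(y-\mathcal Ou).
$$
Any bounded potential $\eta:\Theta\to\mathbb R$ defines a posterior $d\mu\propto\exp(-\eta)\,d\mu_0$. We use
$$
D_{\rm KL}(\mu|\tilde\mu)=\mathbb E_\mu\log\frac{d\mu}{d\tilde\mu},\qquad d_{\rm H}^2(\mu,\tilde\mu)=\int\big(\sqrt{d\mu}-\sqrt{d\tilde\mu}\big)^2,
$$
and the inequality $d_{\rm H}^2\le D_{\rm KL}$, which holds for all probability measures. The following second order estimates are standard, cf. [2, 18].

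**Lemma 2.1.** *Let $\mu,\tilde\mu$ have bounded potentials with $|\eta|\le C_0$ and $\tilde\eta\ge-C_0$, and put $e=\eta-\tilde\eta$. Then*
$$
D_{\rm KL}(\mu|\tilde\mu)\le\mathbb E_\mu[\exp(e)-1-e]\le C\|e\|_{L^2}^2 .
$$
*If also $\tilde\eta\le C_0$, then $d_{\rm H}^2(\mu,\tilde\mu)\ge c\operatorname{Var}_{\mu_0}(e)$. The constants $C,c>0$ depend only on $C_0$.*

*Proof.* We have $D_{\rm KL}=\log\mathbb E_\mu\exp(e)-\mathbb E_\mu e$. The upper bounds follow from $\log a\le a-1$, $e\le2C_0$ and $d\mu/d\mu_0\le\exp(2C_0)$. For the lower bound, both densities with respect to $\mu_0$ are bounded below. Their square roots therefore differ by at least a constant times the absolute difference of their logarithms, which is $|e-\text{const}|$. ∎

## 3. Model reduction

### 3.1. Parametric PDE models

Let $V_h$ be a finite-dimensional real Hilbert space. The high-fidelity state and adjoint $u_h,\psi_h\in V_h$ solve
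$$
A(u_h,v;\theta)=F(v;\theta),\qquad A(w,\psi_h;\theta)=(y-\mathcal Ou_h)^T\Gamma^{-1}\mathcal Ow,\qquad\forall v,w\in V_h. \tag{3.1}
$$
All forms and operators are extended complex-linearly in each argument to the complexification of $V_h$.

**Assumption 3.1.** There are $0<p<1$ and $b_1\ge\dots\ge b_d>0$ with $\sum_jb_j^p\le B$ such that $A$ and $F$ extend holomorphically to a neighborhood of
$$
\mathcal D=\Big\{z\in\mathbb C^d:\ \sum_jb_j\operatorname{dist}(z_j,[-1,1])\le1\Big\}.
$$
On $\mathcal D$ we have $\operatorname{Re}A(w,\bar w;z)\ge\alpha\|w\|^2$ with $\alpha>0$. The norms of $A(\cdot,\cdot;z)$, $F(\cdot;z)$, $\Gamma^{-1/2}\mathcal O$ and $\Gamma^{-1/2}y$ are at most $\gamma$.

This is the usual setting for dimension-independent rates [5]. It is stronger than the coercivity and differentiability assumed in [3]. It covers every bounded affine family $A=A_0+\sum_j\theta_jA_j$ that is coercive on $\Theta$ with constant $2\alpha$, with $F$ fixed and $b_j=\|A_j\|/\alpha$.

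Below, $C$ and $c$ are positive constants that depend only on $p,B,\alpha,\gamma$ and on the small parameter $\delta$ or $\varepsilon$. They do not depend on $d$, on $V_h$, or on the reduced spaces.

### 3.2. Reduced basis and goal-oriented approximations

Let $V_r,W_r\subset V_h$ be arbitrary subspaces. Following [3], define $u_r\in V_r$ and $\psi_r\in W_r$ by
$$
A(u_r,v;\theta)=F(v;\theta),\qquad A(w,\psi_r;\theta)=(y-\mathcal Ou_r)^T\Gamma^{-1}\mathcal Ow,\qquad\forall v\in V_r,\ w\in W_r.
$$
The potentials
$$
\eta_y^h=\eta_y(u_h),\qquad\eta_y^r=\eta_y(u_r),\qquad\eta_y^\Delta=\eta_y^r+A(u_r,\psi_r;\theta)-F(\psi_r;\theta)
$$
define the posteriors $\mu_y^h,\mu_y^r,\mu_y^\Delta$. Their errors are $e_r^\eta=\eta_y^h-\eta_y^r$ and $e_r^\Delta=\eta_y^h-\eta_y^\Delta$.

Let $u^\perp$ and $\psi^\perp$ be the orthogonal projections of $u_h$ onto $V_r^\perp$ and of $\psi_h$ onto $W_r^\perp$. We measure the quality of the spaces by
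$$
\lambda_r^u=\max_{\|v\|=1}\mathbb E_{\mu_0}(u^\perp,v)^2,\qquad\lambda_r^\psi=\max_{\|v\|=1}\mathbb E_{\mu_0}(\psi^\perp,v)^2,\qquad\lambda_r=\lambda_r^u+\lambda_r^\psi .
$$
Thus $\lambda_r^u$ is the largest eigenvalue of $\mathbb E_{\mu_0}[u^\perp\otimes u^\perp]$, whereas the mean square projection error is its trace.

### 3.3. Randomized correction algorithm

Let $L_\nu$, $\nu\in\mathbb N_0^d$, be the orthonormal tensor Legendre polynomials, and write $g_\nu=\mathbb E_{\mu_0}[gL_\nu]$. With $\langle\nu\rangle=\prod_j(1+\nu_j)$ we have $\|L_\nu\|_\infty\le\langle\nu\rangle$. The letters $\nu,k,l,m$ denote multi-indices.

Fix $0<\delta\le(1-p)/24$, and put $\varrho=1+\frac12B^{-1/p}$ and $c_0=12\varrho/(\varrho-1)$. Let $J\in\{0,\dots,d\}$ be the smallest integer such that
$$
\sum_{j>J}c_0b_j\le\delta^{1/\delta},\qquad(2Bc_0)^{p/(1-p)}b_j^p\le\tfrac12\quad\text{for all }j>J. \tag{3.2}
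$$
Since $b_j^p\le B/j$, we have $J\le C$. Split $\nu=\nu_H+\nu_T$ into its head, supported in $j\le J$, and its tail, supported in $j>J$. Define the weights
$$
\beta_\nu=\varrho^{-|\nu_H|}\,\frac{|\nu_T|!}{\nu_T!}\prod_{j>J}(c_0b_j)^{\nu_j}.
$$
For a threshold $0<t\le1/2$, set
$$
\Lambda=\{\nu:\beta_\nu\ge t\},\qquad\Sigma=\{k:\ k\le l\text{ for some }l\text{ with }l_H=0,\ \beta_l\ge t^{1/2+\delta}\}.
$$
For $\xi\in\Theta$ and smooth $g$, define the polynomial
$$
\mathcal E_\xi g=\sum_{\nu\in\Lambda}\Big[L_{\nu_H}(\xi)\,\partial^{\nu_T}g(\xi)\prod_{j>J}\frac{\sqrt{2\nu_j+1}}{2^{\nu_j}\nu_j!}(1-\xi_j^2)^{\nu_j}\Big]L_\nu .
$$
Finally, put $K=(1+\log_\varrho(1/t))^{2J}$, $\omega=t^\delta/K$ and $M=\lceil\omega^{-1}\log(1/t)\rceil$.

**Algorithm 1** (randomized correction). *Input:* $V_r$, $W_r$, $\delta$, $t$.

1. Set $q=0$, and repeat steps 2–4 $M$ times.
2. Draw a new independent $\xi\sim\mu_0$. Compute $\partial^ku_h(\xi)$ and $\partial^k\psi_h(\xi)$ for $k\in\Sigma$.
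3. Form the potential $\eta_y^{\Delta,\xi}$ as in Section 3.2, with the spans of these derivatives as state and adjoint spaces.
4. Update $q\leftarrow q+\omega\,\mathcal E_\xi(\eta_y^{\Delta,\xi}-\eta_y^\Delta-q)$.

*Output:* $\eta_y^\star=\max\{\eta_y^\Delta+q,0\}$ and its posterior $\mu_y^\star$.

The set $\Sigma$ is downward closed. Differentiating (3.1) therefore gives each derivative in step 2 from earlier ones by one solve with $A(\cdot,\cdot;\xi)$ or its transpose. The algorithm uses $2M|\Sigma|$ high-fidelity solves in total. Evaluating $\eta_y^\star$ afterwards requires only $\eta_y^\Delta$ and the polynomial $q$.

## 4. Error estimates

Assumption 3.1 is in force throughout this section.

### 4.1. Sparsity and stability estimates

The first lemma adapts the coefficient estimates of Cohen, DeVore and Schwab [6, 7]. It and the next lemma are proved in Appendix A.

**Lemma 4.1.** *The weights satisfy $\beta_\nu\le1$ and the following.*

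(a) *If $g$ is holomorphic near $\mathcal D$ with values in a finite-dimensional normed space, then $\|g_\nu\|\le C\beta_\nu\sup_{\mathcal D}\|g\|$.*

(b) $\sum_\nu\beta_\nu^p\le C$.

(c) $\delta^{-|\nu_T|}\le\beta_\nu^{-\delta}$ *and* $\langle\nu\rangle\le C\beta_\nu^{-\delta}$.

(d) $\beta_k\beta_l\le\beta_{k+l}\le(\beta_k\beta_l)^{1-\delta}$.

In particular $\sum_\nu\langle\nu\rangle\beta_\nu\le C$, so the Legendre series of such functions converge absolutely and uniformly on $\Theta$.

**Lemma 4.2.** *If $g$ takes values in a real Hilbert space and $\|g_\nu\|^2\le C\min\{\lambda,\beta_\nu^2\}$ for all $\nu$, then $\|g\|_{L^{2/\delta}}^2\le C\lambda^{1-p/2-3\delta}$.*

Write $x=(u^\perp,\psi^\perp)\in V_h\times V_h$. The triangle and Cauchy–Schwarz inequalities give
$$
\sum_\nu(x_\nu,v)^2=\mathbb E_{\mu_0}(x,v)^2\le\lambda_r\|v\|^2,\qquad v\in V_h\times V_h. \tag{4.1}
$$

**Lemma 4.3.** *There are a linear form $\ell(z)$ on $V_h$ and a symmetric bilinear form $S(z)$ on $V_h\times V_h$, real for $z\in\Theta$, such that*
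$$
e_r^\eta=\ell(u^\perp),\qquad e_r^\Delta=S(x,x).
$$
*The maps $u_h,\psi_h,x,\ell,S$ and the three potentials of Section 3.2 are holomorphic near $\mathcal D$ and bounded by $C$ on $\mathcal D$.*

*Proof.* By coercivity, the high-fidelity and reduced solution operators are holomorphic near $\mathcal D$ and bounded by $1/\alpha$ on $\mathcal D$. Let $P(z)$ be the Galerkin projection onto $V_r$, and $P'(z)$ the Galerkin projection onto $W_r$ for the transposed form. Define $G(z)v\in W_r$ by $A(w,Gv;z)=(\mathcal Ov)^T\Gamma^{-1}\mathcal Ow$ for all $w\in W_r$. The errors $e^u=u_h-u_r$ and $e^\psi=\psi_h-\psi_r$ satisfy
$$
e^u=(I-P)u^\perp,\qquad e^\psi=(I-P')\psi^\perp-Ge^u .
$$
Since $\eta_y$ is quadratic, (3.1) gives
$$
\eta_y^r=\eta_y^h+A(e^u,\psi_h)+\tfrac12(\mathcal Oe^u)^T\Gamma^{-1}\mathcal Oe^u,\qquad\eta_y^\Delta-\eta_y^r=-A(e^u,\psi_r).
$$
Hence, as in [3],
$$
e_r^\eta=-\big(y-\tfrac12\mathcal O(u_h+u_r)\big)^T\Gamma^{-1}\mathcal Oe^u,\qquad e_r^\Delta=-A(e^u,e^\psi)-\tfrac12(\mathcal Oe^u)^T\Gamma^{-1}\mathcal Oe^u .
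$$
Substitute the expressions for $e^u$ and $e^\psi$, and symmetrize the second form. ∎

### 4.2. Error estimates for the potential

**Lemma 4.4.** *We have $\|e_r^\eta\|_{L^2}^2\le C\lambda_r^u$ and $\|e_r^\Delta\|_{L^2}^2\le C\|x\|_{L^4}^4\le C\lambda_r^{2-p-6\delta}$.*

*Proof.* Expand $\ell=\sum_k\ell_kL_k$. Each $\ell_k$ is a fixed functional of norm at most $C\beta_k$, so
$$
\|e_r^\eta\|_{L^2}\le\sum_k\langle k\rangle\|\ell_k(u^\perp)\|_{L^2}\le C\sqrt{\lambda_r^u}\sum_k\langle k\rangle\beta_k\le C\sqrt{\lambda_r^u}.
$$
Next, $|e_r^\Delta|\le C\|x\|^2$ pointwise. By (4.1) and Lemma 4.1(a), $\|x_\nu\|^2\le C\min\{\lambda_r,\beta_\nu^2\}$. Lemma 4.2 completes the proof. ∎

The following lemma is the central estimate. It shows that $\lambda_r$ controls a weighted norm of $e_r^\Delta$, and hence the part of $e_r^\Delta$ outside $\Lambda$.

**Lemma 4.5.** *Let $\sigma=1-p/2-6\delta$. The Legendre coefficients $e_\nu$ of $e_r^\Delta$ satisfy*
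$$
\sum_\nu\beta_\nu^{-\sigma}e_\nu^2\le C\lambda_r .
$$

*Proof.* By Lemma 4.3,
$$
e_\nu=\sum_{k,l,m}S_k(x_l,x_m)\,G_{\nu klm},\qquad G_{\nu klm}=\mathbb E_{\mu_0}[L_\nu L_kL_lL_m].
$$
We have $|G_{\nu klm}|\le\langle k\rangle\langle l\rangle$. By orthogonality, $G_{\nu klm}\ne0$ forces $|\nu_j-m_j|\le k_j+l_j$ for all $j$. For fixed $k,l$, the matrix $(G_{\nu klm})_{\nu,m}$ therefore has at most $\langle k\rangle^2\langle l\rangle^2$ nonzero entries in each row and column.

Applying (4.1) to the functional $S_k(x_l,\cdot)$ gives
$$
\sum_m|S_k(x_l,x_m)|^2\le C\lambda_r\beta_k^2\beta_l^2.
$$
Put $\Phi_\nu(k,l)=\sum_m|G_{\nu klm}S_k(x_l,x_m)|$. The Cauchy–Schwarz inequality and Lemma 4.1(c) yield
$$
\sum_\nu\Phi_\nu(k,l)^2\le C\lambda_r\langle k\rangle^6\langle l\rangle^6\beta_k^2\beta_l^2\le C\lambda_r(\beta_k\beta_l)^{2-6\delta}. \tag{4.2}
$$

For each nonzero term of $e_\nu$ we have $\nu\le k+l+m$. We can thus write $\nu=k'+l'+m'$ with $k'\le k$, $l'\le l$, $m'\le m$. The terms are symmetric in $l$ and $m$. After taking absolute values, and at the cost of a factor $2$, we keep only those that admit such a splitting with $\beta_{l'}\le\beta_{m'}$. By Lemma 4.1(d), the pair $(k',l')$ then lies in
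$$
I_\nu=\{(k',l'):\ k',l'\le\nu,\ (\beta_{k'}\beta_{l'})^2\le\beta_\nu\},\qquad|I_\nu|\le\langle\nu\rangle^2 .
$$
Consequently,
$$
|e_\nu|\le2\sum_{(k',l')\in I_\nu}\ \sum_{k'',l''}\Phi_\nu(k'+k'',l'+l'').
$$
The Cauchy–Schwarz inequality and Lemma 4.1(b) give
$$
e_\nu^2\le C\langle\nu\rangle^2\sum_{(k',l')\in I_\nu}\ \sum_{k'',l''}(\beta_{k''}\beta_{l''})^{-p}\,\Phi_\nu(k'+k'',l'+l'')^2 .
$$

On $I_\nu$ we have $\beta_\nu^{-\sigma}\langle\nu\rangle^2\le C(\beta_{k'}\beta_{l'})^{-2\sigma-4\delta}$. Insert this bound, drop the restriction to $I_\nu$, and sum over $\nu$ using (4.2). Lemma 4.1(d) gives $\beta_{k'+k''}^{2-6\delta}\le(\beta_{k'}\beta_{k''})^{2-8\delta}$, and likewise for $l$. Therefore
$$
\sum_\nu\beta_\nu^{-\sigma}e_\nu^2\le C\lambda_r\Big(\sum_k\beta_k^{2-12\delta-2\sigma}\Big)^2\Big(\sum_k\beta_k^{2-8\delta-p}\Big)^2 .
$$
The first exponent equals $p$ and the second exceeds $p$, so both sums are at most $C$. ∎

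We turn to Algorithm 1. The next lemma shows that the derivatives in the small set $\Sigma$ determine those needed for the large set $\Lambda$.

**Lemma 4.6.** *For every $\xi\in\Theta$ we have $\mathcal E_\xi\eta_y^{\Delta,\xi}=\mathcal E_\xi\eta_y^h$. Moreover, $|\Lambda|\le Ct^{-p}$, and Algorithm 1 uses at most $C_1t^{-p/2-4\delta}$ solves, where $C_1$ depends only on $p,B,\delta$.*

*Proof.* Apply Lemma 4.3 to the spaces of step 3. Then $\eta_y^h-\eta_y^{\Delta,\xi}=S(x,x)$, and $\partial^lx(\xi)=0$ for $l\in\Sigma$. Let $\nu\in\Lambda$. By the Leibniz rule, $\partial^{\nu_T}[S(x,x)](\xi)$ is a linear combination of terms $(\partial^kS)(\partial^lx,\partial^mx)$ with $k+l+m=\nu_T$.

A nonzero term requires $l,m\notin\Sigma$, and then also $k+l\notin\Sigma$. This would imply
$$
\beta_\nu\le\beta_{\nu_T}\le(\beta_{k+l}\beta_m)^{1-\delta}<t^{(1+2\delta)(1-\delta)}\le t,
$$
contrary to $\nu\in\Lambda$. The first claim follows.

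By Lemma 4.1(b),(c), we have $|\Lambda|\le Ct^{-p}$ and
$$
|\Sigma|\le\sum_{\beta_l\ge t^{1/2+\delta}}\langle l\rangle\le Ct^{-(1/2+\delta)(p+\delta)}\le Ct^{-p/2-2\delta}.
$$
Finally, $M\le Ct^{-2\delta}$. ∎

**Lemma 4.7.** *The polynomial $q$ computed by Algorithm 1 satisfies $\mathbb E\|e_r^\Delta-q\|_{L^2}^2\le C\lambda_rt^{\sigma-\delta}$.*

*Proof.* Let $\Pi_\Lambda$ be the $L^2$ projection onto the modes in $\Lambda$. We first show that, for $g$ analytic near $\Theta$ and $\xi\sim\mu_0$,
$$
\mathbb E\,\mathcal E_\xi g=\Pi_\Lambda g,\qquad\mathbb E\|\mathcal E_\xi g\|_{L^2}^2\le K\sum_m\beta_m^{-\delta}g_m^2. \tag{4.3}
$$
The identity follows from Rodrigues' formula by integration by parts in the tail variables.

For the inequality, note that $|\nu_H|\le\log_\varrho(1/t)$ on $\Lambda$. The sum of $L_{\nu_H}(\xi)^2$ over all such heads is at most $K$. In each tail variable, use $(1-\xi^2)^{2i}\le(1-\xi^2)^i$ and the orthogonality of the associated Legendre functions,
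$$
\mathbb E\big[(1-\xi^2)^iL_a^{(i)}(\xi)L_{a'}^{(i)}(\xi)\big]=\mathbf 1_{a=a'}\frac{(a+i)!}{(a-i)!},\qquad a,a'\ge i .
$$
The Legendre series of $g$ may be differentiated termwise, so
$$
\mathbb E\|\mathcal E_\xi g\|_{L^2}^2\le K\sum_mg_m^2\prod_{j>J}\sum_{i=0}^{m_j}\frac{2i+1}{4^i}\binom{m_j}{i}\binom{m_j+i}{i}.
$$
The inner sum is at most $\sum_i\binom{m_j}i2^{m_j+i}=6^{m_j}$. Since $6\le1/\delta$, Lemma 4.1(c) proves (4.3).

Let $q_i$ be the $i$th iterate, and put
$$
r_i=\Pi_\Lambda e_r^\Delta-q_i,\qquad\tau=\sum_{\nu\notin\Lambda}\beta_\nu^{-\delta}e_\nu^2.
$$
Lemma 4.5 gives $\tau\le C\lambda_rt^{\sigma-\delta}$ and $\|r_0\|_{L^2}^2\le C\lambda_r$. By Lemma 4.6, $r_i=r_{i-1}-\omega\mathcal E_{\xi_i}(e_r^\Delta-q_{i-1})$. Conditioning on the earlier points and using (4.3) and $\omega K=t^\delta$, we obtain
$$
\begin{aligned}
\mathbb E\|r_i\|_{L^2}^2&\le(1-2\omega)\mathbb E\|r_{i-1}\|_{L^2}^2+\omega^2K\big(t^{-\delta}\mathbb E\|r_{i-1}\|_{L^2}^2+\tau\big)\\
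&\le(1-\omega)\mathbb E\|r_{i-1}\|_{L^2}^2+\omega\tau .
\end{aligned}
$$
Hence $\mathbb E\|r_M\|_{L^2}^2\le t\|r_0\|_{L^2}^2+\tau$. The modes outside $\Lambda$ contribute at most another $\tau$. ∎

### 4.3. Error estimates for the posterior

**Theorem 4.8.** *Let Assumption 3.1 hold and let $0<\varepsilon<1$. For all subspaces $V_r,W_r\subset V_h$,*
$$
D_{\rm KL}(\mu_y^h|\mu_y^r)\le C\lambda_r^u,\qquad D_{\rm KL}(\mu_y^h|\mu_y^\Delta)\le C\lambda_r^{2-p-\varepsilon}.
$$
*For every $n\ge1$, a correction $q$ with at most $Cn^2$ terms can be computed with at most $n$ high-fidelity solves such that*
$$
\mathbb E\,D_{\rm KL}(\mu_y^h|\mu_y^\star)\le C\,\lambda_r\,n^{-(2/p-1)+\varepsilon}.
$$
*The constant $C$ depends only on $p,B,\alpha,\gamma,\varepsilon$.*

*Proof.* The first two bounds follow from Lemmas 2.1 and 4.4 with $6\delta\le\varepsilon$, since $\lambda_r\le C$.

For the third, run Algorithm 1 with $t=(C_1/n)^{1/(p/2+4\delta)}$. Lemma 4.6 gives the stated numbers of solves and terms. Because $\eta_y^h\ge0$, we have $|\eta_y^h-\eta_y^\star|\le|e_r^\Delta-q|$. Because $\eta_y^\star\ge0$, Lemma 2.1 applies with a constant independent of $q$. Lemma 4.7 then gives
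$$
\mathbb E\,D_{\rm KL}(\mu_y^h|\mu_y^\star)\le C\lambda_r\,n^{-(1-p/2-7\delta)/(p/2+4\delta)} .
$$
The exponent tends to $-(2/p-1)$ as $\delta\to0$.

If this choice of $t$ exceeds $1/2$, then $n\le C$. In that case take $q=0$ and use $\|e_r^\Delta\|_{L^2}^2\le C\lambda_r$ from Lemma 4.5. ∎

**Remark 4.9.** The theorem applies in particular to the spaces built by the adaptive greedy algorithm of [3]. Projection errors are bounded by Galerkin errors, and hence by residuals. Lemmas 2.1 and 4.4 therefore contain bounds of order two in the residual for $\mu_y^r$ and order four for $\mu_y^\Delta$, where [3] has orders one and two. This doubling is the known second order effect. The further gain comes from $\lambda_r$, which decays one power of $n$ faster than the squared mean square rate, already for random snapshots.

**Lemma 4.10.** *Let $V_r$ and $W_r$ be spanned by the states and adjoints at $n$ independent prior samples. With probability at least $1-C\exp(-n^c)$, we have $\lambda_r\le2n^{-1/(p/2+5\delta)}$.*

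The proof is in Appendix A.3. Since $\lambda_r\le C$ always, the exceptional event is negligible in expectation. Taking $\delta$ small and applying Theorem 4.8 conditionally on the snapshots gives the following rates.

**Corollary 4.11.** *For the spaces of Lemma 4.10 and every $\varepsilon>0$,*
$$
\mathbb E\,D_{\rm KL}(\mu_y^h|\mu_y^r)\le Cn^{-2/p+\varepsilon},\qquad\mathbb E\,D_{\rm KL}(\mu_y^h|\mu_y^\Delta)\le Cn^{-(4/p-2)+\varepsilon}.
$$
*With at most $3n$ high-fidelity solves in total,*
$$
\mathbb E\,D_{\rm KL}(\mu_y^h|\mu_y^\star)\le Cn^{-(4/p-1)+\varepsilon}.
$$

## 5. Lower bounds

Let $\mathcal P_p$ be the class of affine problems
$$
A(w,v;\theta)=v^T\mathbb A(\theta)w,\qquad\mathbb A(\theta)=\mathbb A_0+\sum_j\theta_j\mathbb A_j,
$$
on Euclidean spaces that satisfy Assumption 3.1 with $B=16$, $\alpha=1/8$, $\gamma=3$.

Both examples below have $s=1$, $y=\Gamma=1$ and $b=N^{-1/p}$, so that $b\sqrt N\to0$. For large $N$ they are coercive on $\Theta$ with constant $1/4$ and have norm at most $2$. They thus belong to $\mathcal P_p$, with $b_j=8\|\mathbb A_j\|$.

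### 5.1. The dual-weighted residual

**Theorem 5.1.** *For every sufficiently large $n$ there is a problem in $\mathcal P_p$ with the following property. If $V_r$ and $W_r$ are spanned by the states and adjoints at any nonempty set of at most $n$ parameters, then*
$$
D_{\rm KL}(\mu_y^h|\mu_y^\Delta)\ge c\,n^{-(4/p-2)} .
$$

*Proof.* Let $N=2n$, $V_h=\mathbb R\times\mathbb R^N$ and $\theta=(\theta_1,\zeta)$ with $\zeta\in[-1,1]^N$. Take
$$
\mathbb A(\theta)=\begin{pmatrix}1+\theta_1/2&-b\zeta^T\\-b\zeta&I\end{pmatrix},
$$
and let both $F$ and $\mathcal O$ extract the first component. Then
$$
u_h=f\cdot(1,b\zeta),\qquad\psi_h=(1-f)u_h,\qquad f=(1+\theta_1/2-b^2|\zeta|^2)^{-1}.
$$
Hence $W_r\subset V_r$, and the dual-weighted residual vanishes.

By symmetry, the output error is
$$
g:=f-\mathcal Ou_r=\min_{v\in V_r}A(u_h-v,u_h-v;\theta).
$$
Let $U$ be the projection of $V_r$ onto $\mathbb R^N$, so that $\dim U\le n$. Since $V_r$ contains a vector $(1,b\zeta')$ with $\zeta'\in[-1,1]^N$,
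$$
c\,b^2\operatorname{dist}(\zeta,U)^2\le g\le Cb^2N=o(1).
$$
Now $e_r^\Delta=-g(1-f+g/2)$. For large $N$, this is at most $-g/10$ when $\theta_1\ge1/2$, and it is nonnegative when $\theta_1\le-1/2$. Writing the variance as half the mean square difference of two independent copies gives
$$
\operatorname{Var}_{\mu_0}(e_r^\Delta)\ge c\,b^4\big(\mathbb E\operatorname{dist}(\zeta,U)^2\big)^2\ge c\,b^4(N-n)^2/9 .
$$
Lemma 2.1 completes the proof. ∎

### 5.2. Projection-based methods

A *projection-based method with $n$ solves* knows all the problem data except the matrices $\mathbb A_j$. In each of $n$ steps it chooses $\theta\in\Theta$ and solves one system with $\mathbb A(\theta)$ or $\mathbb A(\theta)^T$. The right-hand side has the form
$$
g+\sum_j(\mathbb A_jw_j+\mathbb A_j^Tw_j'),
$$
where $g$ is any vector chosen by the method and the $w_j,w_j'$ lie in the span of the earlier solutions.

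The method sees the solutions and all numbers $v^T\mathbb A_jw$ for $v,w$ in their span. It may be adaptive and randomized, and it may return any probability measure $\tilde\mu$. The construction of Corollary 4.11 and the greedy algorithm of [3] are of this type.

**Theorem 5.2.** *For every sufficiently large $n$ and every projection-based method with $n$ solves, there is a problem in $\mathcal P_p$ for which*
$$
\mathbb E\,D_{\rm KL}(\mu_y^h|\tilde\mu)\ge c\,n^{-(4/p-1)} .
$$

*Proof.* We use rotational invariance, as is common in lower bounds for matrix–vector queries [15]. Let $N=6n$, $V_h=\mathbb R\times\mathbb R^N\times\mathbb R$ and $\theta=(\zeta,\zeta')\in[-1,1]^{2N}$. For an orthogonal $N\times N$ matrix $Q$, define
$$
\mathbb A(\theta)(v_0,v_1,v_2)=(v_0,\ v_1-b\zeta v_0,\ v_2-b\,\zeta'^TQv_1),\qquad F(v)=v_0,\qquad\mathcal Ov=v_2 .
$$
The output is $f_Q=b^2\zeta'^TQ\zeta$. Denote the posterior by $\mu_Q$.

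Each solve can be simulated with three products of $Q$ or $Q^T$ with a vector.

- The product $Q^T\zeta'$ determines $\mathbb A(\theta)$.
- One product with $Q^T$ determines $\sum_j\mathbb A_j^Tw_j'$.
- For the new solution $v$, the product $Qv_1$ determines every $\mathbb A_jv$. This supplies the reduced matrices and the terms $\mathbb A_jw_j$ of later steps.

Draw $Q$ from the Haar measure and condition on the random choices of the method. Let $U$ be spanned by the vectors multiplied by $Q$ and the results of the products with $Q^T$. Then $\dim U\le3n$, and the products determine $Q|_U$.

Given the products, $Q|_{U^\perp}$ is a Haar-distributed isometry onto $(QU)^\perp$. This follows by induction. Each query is determined by the earlier answers, and conditioning a Haar isometry on the image or preimage of a fixed vector leaves a Haar isometry between the orthogonal complements.

Let $\Pi_U$ be the orthogonal projection onto $U$. Then $Q$ and $Q'=Q(2\Pi_U-I)$ have the same conditional law, while $\tilde\mu$ is determined by the products. Hence
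$$
\mathbb E\,D_{\rm KL}(\mu_Q|\tilde\mu)\ge\tfrac12\mathbb E\big[d_{\rm H}^2(\mu_Q,\tilde\mu)+d_{\rm H}^2(\mu_{Q'},\tilde\mu)\big]\ge\tfrac14\mathbb E\,d_{\rm H}^2(\mu_Q,\mu_{Q'}).
$$
The two potentials differ by $-(f_Q-f_{Q'})+\frac12(f_Q^2-f_{Q'}^2)$. The first term is odd in $\zeta$ and the second is even. The variance of the difference is therefore at least
$$
\|f_Q-f_{Q'}\|_{L^2}^2=\tfrac19b^4\|Q-Q'\|_F^2=\tfrac49b^4(N-\dim U)\ge\tfrac29N^{1-4/p}.
$$
Lemma 2.1 gives the claimed bound on average over $Q$, and hence for some $Q$. ∎

## 6. Conclusion

For holomorphic coercive problems with a uniform prior, the KL error of a reduced basis posterior is controlled by the largest eigenvalue of the second moment operators of the projection errors. With a randomized correction of the dual-weighted residual, this gives the rate $n^{-(4/p-1)+\varepsilon}$ in the number of high-fidelity solves. The exponent is optimal among projection-based methods. It exceeds by one the best exponent attainable by selecting snapshots for the dual-weighted residual alone.

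Several questions remain. (i) Our constants depend on the noise level, and Gaussian priors are not covered. (ii) We count high-fidelity solves, not the assembly of right-hand sides or the reduced arithmetic, and Algorithm 1 has not been tested numerically. (iii) The lower bounds concern the whole class of affine coercive problems, so particular PDEs may allow faster rates. (iv) We do not know whether $\varepsilon$ can be removed.

## Appendix A. Technical estimates

### A.1. Proof of Lemma 4.1

The multinomial theorem and (3.2) give $\beta_\nu\le\varrho^{-|\nu_H|}\delta^{|\nu_T|/\delta}\le1$. Together with $\langle\nu\rangle\le(1+|\nu_H|)^J2^{|\nu_T|}$, this proves (c).

For (d), observe that
$$
\frac{\beta_{k+l}}{\beta_k\beta_l}=\binom{|k_T|+|l_T|}{|k_T|}\Big/\prod_{j>J}\binom{k_j+l_j}{k_j}.
$$
This ratio is at least $1$ by Vandermonde's identity. It is at most $2^{|k_T|+|l_T|}\le(\beta_k\beta_l)^{-\delta}$ by (c).

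For (a), recall Bernstein's estimate. A function that is holomorphic and bounded by $1$ in the Bernstein ellipse of parameter $\rho>1$ is within $2\rho^{1-i}/(\rho-1)$, uniformly on $[-1,1]$, of a polynomial of degree $i-1$. For $i\ge1$ and $\rho\ge\varrho$, its $i$th Legendre coefficient is thus at most $c_1\rho^{-i}$ in modulus, where $c_1=2\varrho/(\varrho-1)$. The ellipse lies within distance $\rho-1$ of $[-1,1]$.

For $j$ in the support of $\nu$, take $\rho_j=\varrho$ if $j\le J$ and $\rho_j=\varrho+\nu_j/(2b_j|\nu_T|)$ if $j>J$. Since $\sum_jb_j\le B^{1/p}$, we have $\sum_jb_j(\rho_j-1)\le1$. The product of these ellipses with the remaining intervals therefore lies in $\mathcal D$. Apply the estimate to linear functionals of $g$, one variable at a time, to get
$$
\|g_\nu\|\le\sup_{\mathcal D}\|g\|\;c_1^J\varrho^{-|\nu_H|}\prod_{j>J,\ \nu_j\ne0}\Big(\frac{2c_1b_j|\nu_T|}{\nu_j}\Big)^{\nu_j}.
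$$
Now use $i!\le i^i\le3^ii!$ and $c_0=6c_1$.

For (b), the heads contribute the factor $(1-\varrho^{-p})^{-J}$. For $j>J$ write $c_0b_j=a_jh_j$, with $a_j=b_j^p/(2B)$ and $h_j=2Bc_0b_j^{1-p}$. Hölder's inequality gives
$$
\sum_{\nu_H=0}\beta_\nu^p\le\Big(\sum_{\nu_H=0}\frac{|\nu|!}{\nu!}a^\nu\Big)^p\prod_{j>J}\big(1-h_j^{p/(1-p)}\big)^{-(1-p)}.
$$
The sum on the right is at most $2$, because $\sum_ja_j\le1/2$. The numbers $h_j^{p/(1-p)}$ are at most $1/2$ by (3.2), and their sum is at most $C$. Hence the product is at most $C$. ∎

### A.2. Proof of Lemma 4.2

Put $\kappa=2/\delta$. For a constant $a$ and a centered real random variable $Y$,
$$
\|a+Y\|_{L^\kappa}^2\le a^2+(\kappa-1)\|Y\|_{L^\kappa}^2;
$$
see [13]. Since $\|L_i\|_\infty^2=2i+1$ and $\sum_{i\ge1}1/(i(i+1))=1$, we also have
$$
\Big\|\sum_{i\ge1}a_iL_i\Big\|_\infty^2\le\sum_{i\ge1}i(i+1)(2i+1)a_i^2 .
$$
In one variable, therefore, $\|\sum_ia_iL_i\|_{L^\kappa}^2\le\sum_iw_ia_i^2$, with $w_0=1$ and $w_i=\delta^{-1}(1+i)^5$ for $i\ge1$.

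If the $a_i$ depend on further variables, the triangle inequality in $L^{\kappa/2}$ gives the same bound with $\|a_i\|_{L^\kappa}^2$ in place of $a_i^2$. We may thus induct on $d$. The same triangle inequality allows us to sum over the components of a Hilbert-valued function. By Lemma 4.1(c),
$$
\|g\|_{L^\kappa}^2\le\sum_\nu\delta^{-J-|\nu_T|}\langle\nu\rangle^5\|g_\nu\|^2\le C\sum_\nu\beta_\nu^{-6\delta}\min\{\lambda,\beta_\nu^2\}.
$$
Finally, use $\min\{\lambda,\beta_\nu^2\}\le\lambda^{1-p/2-3\delta}\beta_\nu^{p+6\delta}$ and Lemma 4.1(b). ∎

### A.3. Proof of Lemma 4.10

The argument follows the analysis of Nyström subsampling [14], with an added truncation. We use the matrix Bernstein inequality [17, Theorem 7.7.1] in the following form. Let $X_i$ be independent centered symmetric matrices with $X_i\preceq I$ and $\sum_i\mathbb EX_i^2\preceq\mathbb V$. For $a\ge\|\mathbb V\|^{1/2}+1/3$,
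$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge a\Big)\le\frac{4\operatorname{tr}\mathbb V}{\|\mathbb V\|}\exp\Big(-\frac{a^2/2}{\|\mathbb V\|+a/3}\Big).
$$

Let $g$ be $u_h$ or $\psi_h$, and put
$$
\mathcal C=\mathbb E_{\mu_0}[g\otimes g],\qquad\lambda=n^{-1/(p/2+5\delta)},\qquad v=(\mathcal C+\lambda I)^{-1/2}g.
$$
Then $\sum_\nu v_\nu\otimes v_\nu=\mathbb E[v\otimes v]\preceq I$. With Lemma 4.1(a), this gives $\|v_\nu\|^2\le\min\{1,C\beta_\nu^2/\lambda\}$. Lemma 4.2, applied to $\sqrt\lambda\,v$, yields
$$
\|v\|_{L^{2/\delta}}^2\le R:=C\lambda^{-p/2-3\delta},
$$
where we may take $R\ge1$.

Set $T=4R^{1/(1-\delta)}$. Then $T\le C\lambda^{-p/2-4\delta}\le Cn^{1-c}$, and
$$
\mathbb E\big[\|v\|^2\mathbf 1_{\|v\|^2>T}\big]\le R^{1/\delta}T^{1-1/\delta}\le\tfrac14 .
$$

Let $Y_i$ be the value of $Y=(v\otimes v)\mathbf 1_{\|v\|^2\le T}$ at the $i$th sample $\theta^{(i)}$, and let $X_i=\mathbb EY-Y_i\preceq I$. Then $\sum_i\mathbb EX_i^2\preceq nT\,\mathbb EY$. Raising the top eigenvalue of this last matrix to $nT$ gives a matrix $\mathbb V$ with $\|\mathbb V\|=nT$ and $\operatorname{tr}\mathbb V\le nT(T+1)$.

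We may assume $n\ge64T$, since smaller $n$ are absorbed in the constant of the lemma. Take $a=n/4$. With probability at least $1-8T\exp(-n/(64T))$,
$$
\mathbb E[v\otimes v]\preceq\mathbb EY+\tfrac14I\preceq\frac1n\sum_iv(\theta^{(i)})\otimes v(\theta^{(i)})+\tfrac12I .
$$
Multiply on both sides by $(\mathcal C+\lambda I)^{1/2}$, and test with a unit vector $w$ orthogonal to all the snapshots $g(\theta^{(i)})$. This gives
$$
(\mathcal Cw,w)\le\tfrac12(\mathcal Cw,w)+\tfrac12\lambda,
$$
that is, $(\mathcal Cw,w)\le\lambda$. Hence $\lambda_r^u\le\lambda$ when $g=u_h$, and $\lambda_r^\psi\le\lambda$ when $g=\psi_h$. A union bound over the two cases completes the proof. ∎
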